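# Series of Ridge Functions with Prescribed Directions

Claude

*Autonomous unpublished manuscript*

Let $1\leqslant d\leqslant n-1$, and let $A_1,A_2,\ldots$ be real $d\times n$ matrices. We determine when every continuous function on $\mathbb R^n$ is the sum of a series $\sum_j g_j(A_j\mathbf x)$, with continuous $g_j$, which converges uniformly on compact sets. The condition is that every sequence of homogeneous polynomials $p_j$ of fixed degree and finite total variation, with $p_j$ vanishing on the row space of $A_j$, tends to zero. If it fails, some entire function has no such series on any ball. If it holds, each term may be taken to be a single neuron with any given locally Hölder nonpolynomial activation function. The condition depends on the order of the matrices. A divergence condition of Müntz type decides whether some order satisfies it.

## 1. Introduction

A ridge function on $\mathbb R^n$ is a function $g(\mathbf a\cdot\mathbf x)$ of one linear form. More generally, for $1\leqslant d\leqslant n-1$, one considers functions $g(A\mathbf x)$ of the $d$ linear forms given by a real $d\times n$ matrix $A$. Sums of such functions are used in tomography, in projection pursuit, and in neural networks (see [8, 14]).

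Let $\Omega=(A_1,A_2,\ldots)$ be a sequence of real $d\times n$ matrices. Write $L_j$ for the row space of $A_j$, and put

$$L(\Omega)=\bigcup_j L_j,\qquad \mathcal M(\Omega)=\operatorname{span}\{g(A_j\mathbf x): j\geqslant1,\ g\in C(\mathbb R^d)\}.$$

Functions are real-valued, and $C(\mathbb R^n)$ carries the topology of uniform convergence on compact sets. Lin and Pinkus [11, Theorem 2.1] proved that $\mathcal M(\Omega)$ is dense in $C(\mathbb R^n)$ exactly when no nonzero homogeneous polynomial vanishes on $L(\Omega)$. The case $d=1$ is due to Vostrecov and Kreines [16].

In the approximants supplied by this theorem, the function attached to $A_j$ may change whenever the accuracy is raised. We ask whether it can be chosen once and for all. That is, when can every $f\in C(\mathbb R^n)$ be written as

$$f(\mathbf x)=\sum_{j=1}^\infty g_j(A_j\mathbf x),\qquad g_j\in C(\mathbb R^d), \tag{1.1}$$

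with convergence in $C(\mathbb R^n)$? We call (1.1) an *expansion* of $f$, and we call $\Omega$ *representing* if every continuous function has one. Density is not enough. For example, the functions $g(x+y/j^2)$ span a dense subspace of $C(\mathbb R^2)$, but we shall see that $\cosh y$ is not the sum of any series $\sum_j g_j(x+y/j^2)$.

Section 2 characterizes the representing sequences. Section 3 contains consequences and examples, and identifies, for arbitrary $\Omega$, the directions in which all continuous ridge functions have expansions. In Section 4 we show that the same criterion governs series $\sum c_j\sigma(\mathbf w_j\cdot\mathbf x+\theta_j)$ with $\mathbf w_j\in L_j$, for any locally Hölder $\sigma$ which is not a polynomial. In Section 5 we allow the matrices to be reordered.

To our knowledge this question has not been considered before. Expansions in ridge functions are known in $L^2$ for directions designed for the purpose [3, 13]. The abstract notion of a representing system of vectors or subspaces has a substantial literature; see Korobeinik [9] and Feshchenko [5]. It is studied there by duality, as it is here. What is special to ridge functions is that the dual objects can be taken to be polynomials. They can therefore be multiplied, and both halves of our proof use this. Other borrowed devices are credited where they occur.

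## 2. Main Result and Proof

The matrices $A_j$ may be repeated and need not have full rank. Let $\pi_j$ be the orthogonal projection onto $L_j$, and set $\|f\|_R=\max_{|\mathbf x|\leqslant R}|f(\mathbf x)|$.

Let $H_k^n$ be the space of homogeneous polynomials of degree $k$ in $n$ variables. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients, so that $\|pq\|\leqslant\|p\|\,\|q\|$. For $p\in H_k^n$, the number $\|p\circ\pi_j\|$ is comparable to the maximum of $|p|$ on the unit ball of $L_j$, with constants depending only on $k$ and $n$. We also use on $H_k^n$ the inner product $\langle p,q\rangle=p(D)q/k!$ and its norm $\|\cdot\|_*$. We have

$$\langle p,(\mathbf a\cdot\mathbf x)^k\rangle=p(\mathbf a),\qquad |\langle p,q\rangle|\leqslant\|p\|\,\|q\|.$$

Put $E_{j,k}=\operatorname{span}\{(\mathbf a\cdot\mathbf x)^k:\mathbf a\in L_j\}$. Its elements are polynomials in $A_j\mathbf x$.

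A *chain* of degree $k\geqslant1$ for $\Omega$ is a sequence $p_1,p_2,\ldots$ in $H_k^n$ such that

$$p_j|_{L_j}=0\ \text{ for all } j,\qquad \operatorname{Var}(p_j):=\sum_{j=1}^\infty\|p_{j+1}-p_j\|<\infty .$$

Every chain converges. Let $\mathcal J$ be the set of limits of chains of all degrees, and let

$$Z=\{\mathbf b\in\mathbb R^n: p(\mathbf b)=0\text{ for all }p\in\mathcal J\}.$$

In this language, the density theorem of [11] requires every *constant* chain to be zero.

**THEOREM 2.1.** *The sequence $\Omega$ is representing if and only if every chain for $\Omega$ tends to zero. More precisely:*

(a) *If every chain tends to zero, then each $f\in C(\mathbb R^n)$ has an expansion in which the $g_j$ are polynomials and the terms $G_j(\mathbf x)=g_j(A_j\mathbf x)$ satisfy*

$$\sum_j\|G_j\|_R^{\,s}<\infty\qquad\text{for all }R>0\text{ and }s>1. \tag{2.1}$$

(b) *Otherwise there are $\mathbf b\in\mathbb R^n$ and a real entire function $h$ such that no series $\sum g_j(A_j\mathbf x)$ with continuous $g_j$ converges to $h(\mathbf b\cdot\mathbf x)$ on any open ball, either at every point or in the sense of distributions.*

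Three lemmas lead to (a), and two more to (b). The first shows that approximate vanishing can be made exact by raising the degree.

**LEMMA 2.1.** *Let $(p_j)$ be a sequence in $H_k^n$, $k\geqslant1$, with finite variation and limit $p$. If $\sum_j\|p_j\circ\pi_j\|^N<\infty$ for some $N\in\mathbb N$, then $p^N\in\mathcal J$.*

*Proof.* The sequence $(p_j^N)$ has finite variation, and the polynomials $(p_j\circ\pi_j)^N$ have summable norms. Hence $p_j^N-(p_j\circ\pi_j)^N$ is a chain with limit $p^N$. ∎

The next lemma assembles a series from finite pieces. We state it in a form which also serves in Section 4. Let $\mathcal D_1,\mathcal D_2,\ldots$ be nonempty subsets of $C(\mathbb R^n)$, each closed under multiplication by real numbers. A *block after $m$* is a finite sequence $G_j\in\mathcal D_j$, $m<j\leqslant m'$, where $m'>m$. Its partial sums are $S_l=\sum_{m<j\leqslant l}G_j$.

Given a closed linear subspace $V$ of $C(\mathbb R^n)$, call $u\in V$ *reachable* if for all $R>0$ and $s>1$ there is a constant $C$ with the following property. For every $m\geqslant0$ and $\eta>0$, some block after $m$ satisfies

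$$S_{m'}\in V,\qquad \|u-S_{m'}\|_R\leqslant\eta,\qquad \max_l\|S_l\|_R\leqslant C,\qquad \sum_j\|G_j\|_R^{\,s}\leqslant C. \tag{2.2}$$

**LEMMA 2.2.** *If the reachable functions span a dense subspace of $V$, then every $f\in V$ is the sum in $C(\mathbb R^n)$ of a series $\sum G_j$, with $G_j\in\mathcal D_j$, which satisfies* (2.1).

*Proof.* Blocks can be multiplied by scalars and placed one after another, so the reachable functions form a linear space.

We improve (2.2) by the device of repeating a block in small portions, familiar from Pełczyński [12]. Let $u$ be reachable, and let $R,s,m$ and $\varepsilon>0$ be given. Place $M$ blocks satisfying (2.2) with $\eta=\varepsilon/2$ one after another, and divide all terms by $M$. A partial sum ending in the $(i+1)$st of these blocks is within $\varepsilon/2+C/M$ of $iu/M$. The total is within $\varepsilon/2$ of $u$. The $s$th powers of the norms of the terms add up to at most $CM^{1-s}$. For large $M$ we thus obtain a block after $m$, and numbers $\lambda_l\in[0,1]$ with $\lambda_{m'}=1$, such that

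$$S_{m'}\in V,\qquad \|S_l-\lambda_lu\|_R\leqslant\varepsilon\quad(m<l\leqslant m'),\qquad \sum_j\|G_j\|_R^{\,s}\leqslant\varepsilon. \tag{2.3}$$

Every $v\in V$ is now reachable, with $C=\|v\|_R+1$. Indeed, for $\eta\leqslant1$ it suffices to apply (2.3) with $\varepsilon=\eta/2$ to a reachable $u$ with $\|u-v\|_R\leqslant\eta/2$.

We build the series for $f$ in stages $i=1,2,\ldots$. Let $u_i\in V$ be $f$ minus the sum of the terms chosen before stage $i$. Append a block satisfying (2.3) for $u_i$, with $R=i$, $s=1+1/i$ and $\varepsilon=2^{-i}$. Then $\|u_{i+1}\|_i\leqslant2^{-i}$. During stage $i\geqslant2$, the difference between $f$ and the partial sum of the series is

$$(1-\lambda_l)u_i-(S_l-\lambda_lu_i).$$

Its absolute value is at most $3\cdot2^{-i}$ for $|\mathbf x|\leqslant i-1$, so the series converges to $f$. The terms of stage $i$ satisfy $\|G_j\|_i\leqslant1$. They therefore contribute at most $2^{-i}$ to (2.1) as soon as $i\geqslant R$ and $1+1/i\leqslant s$. ∎

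**LEMMA 2.3.** *Let $\mathbf b\in Z$, $k\geqslant1$, $s>1$, and $q=(\mathbf b\cdot\mathbf x)^k$. For every $m\geqslant0$ there are $m'>m$ and $G_j\in E_{j,k}$, $m<j\leqslant m'$, whose partial sums satisfy*

$$S_{m'}=q,\qquad \max_l\|S_l\|_*\leqslant2\|q\|_*,\qquad \Big(\sum_j\|G_j\|_*^{\,s}\Big)^{1/s}\leqslant2\|q\|_* .$$

*Proof.* Assume $q\neq0$. Let $X$ be the space of sequences $G=(G_j)_{j>m}$, $G_j\in E_{j,k}$, with finitely many nonzero terms. Write $S_l$ for the partial sums of $G$ and $S_\infty$ for its total, and set

$$\|G\|_X=\max\Big\{\sup_l\|S_l\|_*,\ \Big(\sum_j\|G_j\|_*^{\,s}\Big)^{1/s}\Big\},\qquad U=\{S_\infty:\|G\|_X\leqslant1\}.$$

Suppose that $p\in H_k^n$ satisfies $|\langle p,\cdot\rangle|\leqslant1$ on $U$. The map $G\mapsto((S_l),(G_j))$ embeds $X$ isometrically in $c(H_k^n)\oplus_\infty\ell^s(H_k^n)$, where $c$ denotes the convergent sequences. Let $s'=s/(s-1)$. By the Hahn–Banach theorem there are $u,u_l,v_j\in H_k^n$ with

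$$\|u\|_*+\sum_{l>m}\|u_l\|_*+\Big(\sum_{j>m}\|v_j\|_*^{\,s'}\Big)^{1/s'}\leqslant1$$

such that, for all $G\in X$,

$$\langle p,S_\infty\rangle=\langle u,S_\infty\rangle+\sum_{l>m}\langle u_l,S_l\rangle+\sum_{j>m}\langle v_j,G_j\rangle .$$

Take for $G$ the sequence with the single term $G_j=(\mathbf a\cdot\mathbf x)^k$, where $\mathbf a\in L_j$. We find that

$$p_j:=p-u-\sum_{l\geqslant j}u_l$$

agrees with $v_j$ on $L_j$ for $j>m$. Put $p_j=0$ for $j\leqslant m$. Lemma 2.1, with any integer $N\geqslant s'$, gives $(p-u)^N\in\mathcal J$. Since $\mathbf b\in Z$, we have $p(\mathbf b)=u(\mathbf b)$, and so

$$|\langle p,q\rangle|=|\langle u,q\rangle|\leqslant\|q\|_* .$$

The set $U$ is convex and symmetric, so the bipolar theorem gives $q/\|q\|_*\in\overline U$. As $H_k^n$ has finite dimension, $0$ lies in the relative interior of $U$, and therefore $\overline U\subseteq2U$. ∎

We turn to the obstruction. The test functions $P(D)\phi$ below are those of [11], except that $P$ now moves with $j$.

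**LEMMA 2.4.** *Let $h(t)=\sum\gamma_\nu t^\nu$ be an even entire function with all $\gamma_\nu\geqslant0$. Suppose that a series $\sum g_j(A_j\mathbf x)$ with continuous $g_j$ converges to $h(\mathbf b\cdot\mathbf x)$ on an open ball, at every point or in the sense of distributions. Then there is a $C\geqslant1$ such that*

$$\gamma_\nu|P(\mathbf b)|\leqslant C^\nu\operatorname{Var}(P_j)$$

*for every even $\nu\geqslant2$ and every chain $(P_j)$ of degree $\nu$ with limit $P$.*

*Proof.* Let $S_l$ be the partial sums. If they converge at every point, Baire's theorem shows that they are uniformly bounded on a smaller ball, where they then converge as distributions. So we assume convergence as distributions.

Let $K=\{|\mathbf x-\mathbf x_0|\leqslant2\rho\}$ lie in the ball. By the Banach–Steinhaus theorem [7, Theorem 2.1.8], there are $r$ and $C_0$ such that

$$\Big|\int S_l\psi\Big|\leqslant C_0\|\psi\|_{C^r} \tag{2.4}$$

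for all $l$ and all smooth $\psi$ supported in $K$.

We use a standard cutoff (cf. [7, Section 1.4]). Fix a smooth $\chi\geqslant0$ with integral $1$ and support in $\{|\mathbf x|\leqslant\rho\}$. Let $\phi$ be the convolution of $\chi(\mathbf x-\mathbf x_0)$ with $\nu$ copies of $\nu^n\chi(\nu\mathbf x)$. Then $\phi\geqslant0$, $\int\phi=1$, and $\operatorname{supp}\phi\subseteq K$. Placing one derivative on each of the $\nu$ copies gives

$$\|Q(D)\phi\|_{C^r}\leqslant\|\chi\|_{C^r}(C_1\nu)^\nu\|Q\|,\qquad Q\in H_\nu^n, \tag{2.5}$$

where $C_1=\max_i\int|\partial_i\chi|$.

Set $\psi_j=P_j(D)\phi$. Since $P_j$ vanishes on $L_j$, it is a sum of multiples of linear forms $\mathbf c\cdot\xi$ with $A_j\mathbf c=\mathbf 0$. Thus $\psi_j$ is a sum of derivatives of test functions in directions along which $g_j(A_j\mathbf x)$ is constant, and $\int g_j(A_j\mathbf x)\psi_j=0$. Summation by parts yields

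$$\int S_l\psi_l=\sum_{j<l}\int S_j(\psi_{j+1}-\psi_j).$$

By (2.4) and (2.5), the right side is at most $C_0\|\chi\|_{C^r}(C_1\nu)^\nu\operatorname{Var}(P_j)$ in absolute value, and the left side tends to

$$\int h(\mathbf b\cdot\mathbf x)\,P(D)\phi=P(\mathbf b)\int h^{(\nu)}(\mathbf b\cdot\mathbf x)\,\phi .$$

Both $h$ and $\nu$ are even, so $h^{(\nu)}\geqslant\nu!\,\gamma_\nu$ on $\mathbb R$. The inequality $\nu^\nu\leqslant e^\nu\nu!$ completes the proof. ∎

**LEMMA 2.5.** *For each $\mathbf b\notin L(\Omega)\cup Z$ there is a real entire function $h$ with the property stated in Theorem* 2.1(b).

*Proof.* Take a chain $(p_j)$, of degree $k$ say, whose limit satisfies $p(\mathbf b)=1$. From it we construct chains of very small variation. Since $\mathbf b\notin L_i$, there is a $\mathbf c_i\perp L_i$ with $\mathbf c_i\cdot\mathbf b=1$. For $m=2,4,\ldots$ put

$$Q_m(\xi)=\prod_{i=1}^m(\mathbf c_i\cdot\xi),\qquad \delta_m=\frac1m+\sum_{j>m}\|p_{j+1}-p_j\|.$$

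Choose even integers $M=M_m\geqslant m$, increasing with $m$, such that $\|Q_m\|\leqslant2^M$. Let $\nu_m=m+kM_m$, and define

$$h(t)=\sum_{m=2,4,\ldots}\delta_m^{M_m/2}\,t^{\nu_m}.$$

The exponents are even and strictly increasing. The function $h$ is entire, because $\delta_m\to0$ and $\nu_m\leqslant(k+1)M_m$.

For fixed $m$, set

$$P_j=Q_m\,\big[p^M-(p-p_j)^M\big]\quad(j>m),\qquad P_j=P_{m+1}\quad(j\leqslant m).$$

The factor $Q_m$ vanishes on $L_j$ for $j\leqslant m$, and the bracket vanishes on $L_j$ for $j>m$. Moreover $\|p-p_j\|\leqslant\delta_m$ for $j>m$, whence

$$\operatorname{Var}(P_j)\leqslant2^MM\delta_m^{M-1}\sum_{j>m}\|p_{j+1}-p_j\|\leqslant(4\delta_m)^M. \tag{2.6}$$

Thus $(P_j)$ is a chain of degree $\nu_m$. Its limit $Q_mp^M$ equals $1$ at $\mathbf b$. If a series converged to $h(\mathbf b\cdot\mathbf x)$ on a ball, Lemma 2.4 would give

$$\delta_m^{M/2}\leqslant C^{(k+1)M}(4\delta_m)^M,$$

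that is, $1\leqslant4C^{k+1}\delta_m^{1/2}$. This fails for large $m$. ∎

*Proof of Theorem 2.1.* Let $\mathcal D_j$ consist of the polynomials in $A_j\mathbf x$, and let

$$V=\overline{\operatorname{span}}\{(\mathbf b\cdot\mathbf x)^k:\mathbf b\in Z,\ k\geqslant0\}. \tag{2.7}$$

Constants are reachable with one term, and the other generators are reachable by Lemma 2.3. By Lemma 2.2, every $f\in V$ has an expansion of the kind described in (a). If all chains tend to zero, then $Z=\mathbb R^n$. In that case $V$ contains all polynomials and equals $C(\mathbb R^n)$.

Otherwise $L(\Omega)\cup Z$ has measure zero, and Lemma 2.5 gives (b). ∎

*Remark 2.1.* Let $K\subset\mathbb R^n$ be compact with nonempty interior. By Theorem 2.1 and Tietze's theorem, the same criterion decides whether every $f\in C(K)$ is the sum of a series (1.1) converging uniformly on $K$.

## 3. Consequences and Remarks

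All continuous ridge functions with direction $\mathbf b$ lie in $\overline{\mathcal M(\Omega)}$ precisely when $\mathbf b$ is in the Zariski closure of $L(\Omega)$; see [17] and [11, Section 4]. The counterpart for series is as follows.

**PROPOSITION 3.1.** *The function $h(\mathbf b\cdot\mathbf x)$ has an expansion for every $h\in C(\mathbb R)$ if and only if $\mathbf b\in L(\Omega)\cup Z$.*

*Proof.* For $\mathbf b\in L(\Omega)$ one term suffices. For $\mathbf b\in Z$ the function belongs to the space (2.7). All other $\mathbf b$ are covered by Lemma 2.5. ∎

The next result parallels [11, Proposition 3.2].

**PROPOSITION 3.2.** *If $\Omega$ is split into two infinite subsequences, then $\Omega$ is representing if and only if at least one of them is.*

*Proof.* An expansion along a subsequence becomes one along $\Omega$ when zero terms are inserted. Suppose, on the other hand, that each subsequence has a chain with nonzero limit. Extend both chains to all indices by repeating terms, which changes neither variation nor limit. Their product is a chain for $\Omega$ with nonzero limit. ∎

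We give two sufficient conditions which are easier to check than that of Theorem 2.1. Call $\mathbf a$ a *cluster direction* if $\mathbf a=\lim\mathbf a_i$, with $\mathbf a_i\in L_{j_i}$ and $j_i\to\infty$. For a finite interval $I$ of indices, put

$$\kappa_k(I)=\min_{p\in H_k^n,\ \|p\|=1}\ \max_{j\in I}\|p\circ\pi_j\|.$$

Sums over consecutive intervals of indices also appear in the general conditions of [5].

**PROPOSITION 3.3.** *The sequence $\Omega$ is representing if either of the following holds.*

(a) *No nonzero homogeneous polynomial vanishes at all cluster directions.*

(b) *For each $k\geqslant1$ there are disjoint finite intervals $I_1,I_2,\ldots$ with $\sum_i\kappa_k(I_i)=\infty$.*

*Proof.* Let $(p_j)$ be a chain of degree $k$ with limit $p$. At a cluster direction we have $p(\mathbf a)=\lim p_{j_i}(\mathbf a_i)=0$, which settles (a).

For (b), let $l_i=\min I_i$. If $j\in I_i$, then $p_{l_i}\circ\pi_j=(p_{l_i}-p_j)\circ\pi_j$. Hence $\|p_{l_i}\|\kappa_k(I_i)$ is at most a fixed multiple of the variation of the chain on $I_i$. These numbers are therefore summable, which forces $p=0$. ∎

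*Example 3.1.* Let $n=2$ and $A_j=(1,t_j)$, so that our series are $\sum g_j(x+t_jy)$. The space $\mathcal M(\Omega)$ is dense whenever there are infinitely many distinct $t_j$.

(i) If $(t_j)$ is bounded and monotone, then $\xi_2-t_j\xi_1$ is a chain with nonzero limit. So $\Omega$ is not representing.

(ii) The sequence $t_j=(-1)^j/\log(j+1)$ has infinite variation. It also fails, because of the chain $\xi_2^2-t_j^2\xi_1^2$.

(iii) Let $t_j=\{j\sqrt2\}/\log(j+1)$, where braces denote the fractional part. Then $\Omega$ is representing, although the directions converge. Indeed, fix $k$. The fractional parts of any $k+1$ consecutive multiples of $\sqrt2$ are separated by a positive constant depending only on $k$. So, for large $j$, the points $t_j,\ldots,t_{j+k}$ are at least $c_k/\log j$ apart. Lagrange interpolation of $p(1,t)$ at these points gives

$$\kappa_k(\{j,\ldots,j+k\})\geqslant c_k'(\log j)^{-k},$$

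and Proposition 3.3(b) applies.

*Example 3.2.* The set $Z$ can lie strictly between the set of cluster directions and the Zariski closure of $L(\Omega)$. Let $n=3$ and $A_j=(1,t_j,t_j^2+e^{-j})$, with $t_j$ as in (iii). The cluster directions form one line.

For a homogeneous $p\neq0$ we can write $p(1,t,t^2+u)=u^i(r(t)+O(u))$, with a polynomial $r\neq0$. Since $t_j\to0$ and $t_j\geqslant c/(j\log(j+1))$, it follows that $p(A_j)\neq0$ for large $j$. Hence $\mathcal M(\Omega)$ is dense.

However, $Z$ is the cone $\xi_1\xi_3=\xi_2^2$. Lemma 2.1, applied to a constant sequence, gives $\xi_1\xi_3-\xi_2^2\in\mathcal J$. Conversely, if $(p_j)$ is a chain, then the binary forms $p_j(\xi_1^2,\xi_1\xi_2,\xi_2^2)$ have finite variation and are $O(e^{-j})$ at $(1,t_j)$. By Lemma 2.1 and (iii) they tend to zero, so $\lim p_j$ vanishes on the cone.

For some sequences one can say how fast an entire function may grow before expansions fail. Recall that an entire function with homogeneous parts $f_k$ has order $\limsup_k\, k\log k/\log(1/\|f_k\|)$.

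**PROPOSITION 3.4.** *Let $n=2$ and $A_j=(1,j^{-\alpha})$, where $\alpha>0$. Every real entire function of $(x,y)$ of order less than $1/\alpha$ has an expansion. No even entire function $h(y)$ with nonnegative Taylor coefficients and order greater than $1/\alpha$ has one. In particular, $\cosh y$ has an expansion if $\alpha<1$ and has none if $\alpha>1$.*

*Proof.* Put $t_j=j^{-\alpha}$. For $k\geqslant1$ we have

$$f_k=\sum_{j=1}^{k+1}\langle\ell_{jk},f_k\rangle(x+t_jy)^k,\qquad \ell_{jk}=\prod_{i\leqslant k+1,\ i\neq j}\frac{\xi_2-t_i\xi_1}{t_j-t_i}.$$

Here $|t_i-t_j|\geqslant\alpha|i-j|(k+1)^{-\alpha-1}$ and $\prod_{i\neq j}|i-j|\geqslant2^{-k}k!$. Hence $\|\ell_{jk}\|\leqslant C^kk^{\alpha k}$. If the order of $f$ is less than $1/\alpha$, then $\|f_k\|\leqslant k^{-\beta k}$ for some $\beta>\alpha$ and all large $k$. The double series in $j$ and $k$ then converges absolutely in each norm $\|\cdot\|_R$. Summing first over $k$ gives an expansion.

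For the second assertion, fix $0<\varepsilon<1$. For large even $\nu$ let $m=\lceil\varepsilon\nu\rceil$, $M=\nu-m$, and

$$P_j=\big(\xi_2^M-t_{\max(j,m)}^M\xi_1^M\big)\prod_{i=1}^m(\xi_2-t_i\xi_1).$$

This is a chain of degree $\nu$ with variation at most $2^mm^{-\alpha M}$, and its limit equals $1$ at $(0,1)$. If $h(y)$ has an expansion, Lemma 2.4 gives $\gamma_\nu\leqslant(2C)^\nu m^{-\alpha M}$. So the order of $h$ is at most $1/(\alpha(1-\varepsilon))$. Let $\varepsilon\to0$. ∎

Finally, the range $s>1$ in (2.1) is best possible.

**PROPOSITION 3.5.** *There is an $f\in C(\mathbb R^n)$ which, whatever the choice of $\Omega$, has no expansion with*

$$\sum_j\int_{|\mathbf x|\leqslant1}|g_j(A_j\mathbf x)|\,d\mathbf x<\infty. \tag{3.1}$$

*In particular, no expansion of $f$ converges unconditionally in $C(\mathbb R^n)$.*

*Proof.* Let $\chi\geqslant0$ be smooth, with integral $1$ and support in $\{|\mathbf x|\leqslant1/2\}$. Put $\psi_\lambda=\chi\cos(\lambda|\mathbf x|^2)$ for $\lambda\geqslant1$. The Fresnel integrals $\int_0^Te^{i\lambda t^2}dt$ are $O(\lambda^{-1/2})$, uniformly in $T$. Integration by parts therefore shows that the integral of $\psi_\lambda$ over a line is $O(\lambda^{-1/2})$, uniformly over all lines.

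Each $G=g(A\mathbf x)$ is constant along some family of parallel lines. Integrating along these lines first, we obtain

$$\Big|\int G\psi_\lambda\Big|\leqslant C\lambda^{-1/2}\int_{|\mathbf x|\leqslant1}|G|,$$

with $C$ independent of $g$ and $A$. Thus (3.1) implies that $\lambda^{1/2}\int f\psi_\lambda$ is bounded. But $\int|\psi_\lambda|\geqslant\int\chi\cos^2(\lambda|\mathbf x|^2)\to1/2$. By the uniform boundedness principle, $\lambda^{1/2}\int f\psi_\lambda$ is unbounded for some continuous $f$.

Unconditional convergence would make $\sum|g_j(A_j\mathbf x)|$ bounded on the unit ball, and so would imply (3.1). ∎

## 4. One Neuron in Each Direction

Leshno, Lin, Pinkus, and Schocken [10] showed that, for continuous $\sigma$, the functions $\sigma(\mathbf w\cdot\mathbf x+\theta)$ span a dense subspace of $C(\mathbb R^n)$ unless $\sigma$ is a polynomial. We now allow only one such function for each index $j$. Say that $\sigma$ is *locally Hölder* if on each bounded interval it satisfies a Hölder condition of some positive order.

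**THEOREM 4.1.** *Let $\sigma:\mathbb R\to\mathbb R$ be locally Hölder and not a polynomial. Then every $f\in C(\mathbb R^n)$ is the sum in $C(\mathbb R^n)$ of a series*

$$\sum_{j=1}^\infty c_j\,\sigma(\mathbf w_j\cdot\mathbf x+\theta_j),\qquad \mathbf w_j\in L_j,\quad c_j,\theta_j\in\mathbb R,$$

*if and only if every chain for $\Omega$ tends to zero.*

The proof replaces each polynomial term by a combination of neurons, as in [10]. It then keeps one neuron from each combination, chosen by Maurey's sampling method [15] (see also [1]). Both errors can be controlled because Lemma 2.3 holds for exponents arbitrarily close to $1$.

*Proof.* Necessity follows from Theorem 2.1. For sufficiency we apply Lemma 2.2 with $V=C(\mathbb R^n)$ and

$$\mathcal D_j=\{c\,\sigma(\mathbf w\cdot\mathbf x+\theta):\mathbf w\in L_j,\ c,\theta\in\mathbb R\}.$$

Constants belong to every $\mathcal D_j$. It remains to show that $u=(\mathbf b\cdot\mathbf x)^k$ is reachable for $\mathbf b\in\mathbb R^n=Z$ and $k\geqslant1$.

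Fix $R$ and $s$; it is enough to treat $1<s\leqslant2$. Put $s_0=s(1+k)/(1+sk)$, so that

$$s_0>1,\qquad 1-k(s_0-1)=s_0/s.$$

Let $m\geqslant0$ and $0<\varepsilon<1$. Constants below depend only on $\sigma,n,k,R$ and $s$. Place $M$ blocks from Lemma 2.3, with exponent $s_0$, one after another, and divide by $M$. For large $M$ we obtain $G_j\in E_{j,k}$, $m<j\leqslant m'$, with

$$S_{m'}=u,\qquad \max_l\|S_l\|_R\leqslant\|u\|_R+1,\qquad \sum_j\|G_j\|^{s_0}\leqslant\varepsilon. \tag{4.1}$$

We first replace each $G_j$ by a combination of neurons. The $k$th distributional derivative of $\sigma$ is not zero. So there is a $\chi\in C_0^\infty(\mathbb R)$ such that $\tilde\sigma(t)=\int\sigma(t+\theta)\chi(\theta)\,d\theta$ satisfies $\tilde\sigma^{(k)}(0)=1$. For $0<\delta\leqslant1$ and $|t|\leqslant R$, the mean value theorem for differences gives

$$\Big|\delta^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\tilde\sigma(i\delta t)-t^k\Big|\leqslant C\delta .$$

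This remains true, with $C+1$ in place of $C$, when the integral defining $\tilde\sigma$ is replaced by a sufficiently fine Riemann sum. The absolute values of the weights in that sum have a total bounded independently of $\delta$.

Each $G\in E_{j,k}$ is a combination of powers $(\mathbf a\cdot\mathbf x)^k$, with unit vectors $\mathbf a\in L_j$, whose coefficients have absolute sum at most $C\|G\|$. This constant does not depend on $j$, since subspaces of equal dimension differ by an orthogonal map. For $G_j\neq0$ we take $\delta=\|G_j\|^{s_0-1}$ and obtain a finite sum

$$F_j=\sum_i\beta_{ji}\,\sigma(\mathbf w_{ji}\cdot\mathbf x+\theta_{ji}),\qquad \mathbf w_{ji}\in L_j,\quad|\mathbf w_{ji}|\leqslant k,\quad|\theta_{ji}|\leqslant C,$$

with

$$\|F_j-G_j\|_R\leqslant C\|G_j\|^{s_0},\qquad \beta_j:=\sum_i|\beta_{ji}|\leqslant C\delta^{-k}\|G_j\|=C\|G_j\|^{s_0/s}.$$

For $G_j=0$ take the empty sum. Since $s\leqslant2$ and $\|G_j\|\leqslant1$, (4.1) gives

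$$\sum_j\|F_j-G_j\|_R\leqslant C\varepsilon,\qquad\sum_j\beta_j^{\,s}\leqslant C\varepsilon,\qquad\sum_j\beta_j^2\leqslant C\varepsilon. \tag{4.2}$$

We now keep one neuron from each $F_j$. Independently for each $j$, let

$$Y_j=\beta_j\operatorname{sgn}(\beta_{ji})\,\sigma(\mathbf w_{ji}\cdot\mathbf x+\theta_{ji})\quad\text{with probability }|\beta_{ji}|/\beta_j,$$

and let $Y_j=0$ if $\beta_j=0$. Then $Y_j\in\mathcal D_j$ and $\mathbb EY_j=F_j$. For $\mathbf x$ in the ball $B=\{|\mathbf x|\leqslant R\}$, the arguments of $\sigma$ lie in a fixed bounded interval. Hence there is a fixed $\alpha\in(0,1/2]$ such that, on $B$,

$$|Y_j(\mathbf x)|\leqslant C\beta_j,\qquad|Y_j(\mathbf x)-Y_j(\mathbf y)|\leqslant C\beta_j|\mathbf x-\mathbf y|^{2\alpha}.$$

Fix $r>n/\alpha$. We use two standard inequalities. If $X_j$ are independent real random variables with mean zero and $|X_j|\leqslant a_j$, then the inequalities of Doob and Marcinkiewicz–Zygmund give

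$$\mathbb E\max_l\Big|\sum_{j\leqslant l}X_j\Big|^r\leqslant C_r\Big(\sum_ja_j^2\Big)^{r/2}.$$

For continuous $W$ on $B$, the fractional Sobolev embedding [4, Theorem 8.2] gives

$$\|W\|_R^r\leqslant C\int_B|W|^r+C\int_B\int_B\frac{|W(\mathbf x)-W(\mathbf y)|^r}{|\mathbf x-\mathbf y|^{n+\alpha r}}\,d\mathbf x\,d\mathbf y .$$

Apply the second inequality to $W_l=\sum_{m<j\leqslant l}(Y_j-F_j)$, and the first under the integral signs. By (4.2),

$$\mathbb E\max_l\|W_l\|_R^r\leqslant C\varepsilon^{r/2}\Big(1+\int_B\int_B|\mathbf x-\mathbf y|^{\alpha r-n}\,d\mathbf x\,d\mathbf y\Big)\leqslant C\varepsilon^{r/2}.$$

So for some outcome, every partial sum of the block $(Y_j)$ is within $C\varepsilon^{1/2}$ on $B$ of the corresponding partial sum of $(G_j)$. Also $\sum\|Y_j\|_R^{\,s}\leqslant C\varepsilon$. When $\varepsilon$ is small enough, this block satisfies (2.2) with the constant $\|u\|_R+2$. ∎

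*Remark 4.1.* We do not know whether the Hölder condition can be weakened to continuity. It was used only in the sampling step.

## 5. Variable Order

Density of $\mathcal M(\Omega)$ does not depend on how the matrices are numbered, but the variation of a chain does. Suppose now that we are free to choose the order, each $A_j$ still being used once. For a permutation $\tau$ of $\mathbb N$, let $\Omega_\tau=(A_{\tau(1)},A_{\tau(2)},\ldots)$. It turns out that nothing is gained by letting $\tau$ depend on $f$.

**THEOREM 5.1.** *These three conditions on $\Omega$ are equivalent.*

(a) *$\Omega_\tau$ is representing for some permutation $\tau$.*

(b) *Each $f\in C(\mathbb R^n)$ has an expansion along $\Omega_\tau$ for some $\tau$ depending on $f$.*

(c) *For every nonzero homogeneous polynomial $p$,*

$$\sum_{j=1}^\infty\max\{|p(\mathbf a)|:\mathbf a\in L_j,\ |\mathbf a|\leqslant1\}=\infty.$$

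We need the lemma of Steinitz, in the form proved by Grinberg and Sevast'yanov [6].

**LEMMA 5.1.** *Finitely many vectors of norm at most $1$ and with sum zero, in a normed space of dimension $D$, can be ordered so that all partial sums have norm at most $D$.*

*Proof of Theorem 5.1.* Clearly (a) implies (b).

(b) $\Rightarrow$ (c). Suppose that $\sum\|p\circ\pi_j\|<\infty$ for some nonzero $p\in H_k^n$. Necessarily $k\geqslant1$. Choose $\mathbf b\notin L(\Omega)$ with $p(\mathbf b)\neq0$, and normalize so that $p(\mathbf b)=1$. Define $Q_m$, $M$ and $h$ as in the proof of Lemma 2.5, but with

$$\delta_m=\frac1m+\sum_{j>m}\|p\circ\pi_j\|.$$

Put $P=Q_mp^M$. Let $P_j=P$ for $j\leqslant m$, and $P_j=P-Q_m\,(p\circ\pi_j)^M$ for $j>m$. Then $P_j$ vanishes on $L_j$, and $\sum_j\|P_j-P\|\leqslant(2\delta_m)^M$.

For every $\tau$, therefore, $(P_{\tau(j)})$ is a chain for $\Omega_\tau$ with limit $P$ and variation at most $2(2\delta_m)^M\leqslant(4\delta_m)^M$. This is the bound (2.6). As before, Lemma 2.4 shows that $h(\mathbf b\cdot\mathbf x)$ has no expansion along $\Omega_\tau$. Since $h$ and $\mathbf b$ do not depend on $\tau$, (b) fails.

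(c) $\Rightarrow$ (a). Fix $k\geqslant1$ and $m\geqslant0$. The finite sums $\sum_{j>m}G_j$, with $G_j\in E_{j,k}$ and $\|G_j\|_*\leqslant1$, form a convex subset of $H_k^n$. Since $\|(\mathbf a\cdot\mathbf x)^k\|_*=|\mathbf a|^k$, condition (c) shows that no nonzero functional $\langle p,\cdot\rangle$ is bounded above on this set. It is therefore all of $H_k^n$.

Thus each monomial $q$ of degree $k$ can be written as $\sum_{m<j\leqslant m'}G_j$ with such $G_j$. Apply Lemma 5.1, after scaling, to the vectors $G_j-q/(m'-m)$. It yields an ordering of the indices $m<j\leqslant m'$ in which the partial sums of the $G_j$ satisfy

$$\|S_l\|_*\leqslant C_q:=(1+\|q\|_*)\dim H_k^n+\|q\|_* .$$

The constant $C_q$ does not depend on $m$.

List the monomials of positive degree so that each occurs infinitely often. Carry out this construction for each entry in turn, starting with $m=0$ and beginning each interval where the previous one ended. The orderings of the intervals define a permutation $\tau$. Renumber the matrices and the $G_j$ accordingly.

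Let $(p_j)$ be a chain of degree $k$ for the new sequence, with limit $p$. On an interval assigned to a monomial $q$ of degree $k$ we have $\langle p_j,G_j\rangle=0$. Summation by parts gives

$$|\langle p_{m'},q\rangle|=\Big|\sum_{m<j<m'}\langle p_{j+1}-p_j,S_j\rangle\Big|\leqslant C_q\sum_{j>m}\|p_{j+1}-p_j\|_* .$$

Such intervals occur with arbitrarily large $m$, so $\langle p,q\rangle=0$. This holds for every monomial of degree $k$, whence $p=0$. By Theorem 2.1, $\Omega_\tau$ is representing. ∎

For matrices of rank $n-1$, density requires only infinitely many distinct row spaces [11, Proposition 3.4]. The corresponding condition for series is of Müntz type.

**COROLLARY 5.2.** *Suppose that each $L_j$ is a hyperplane, with unit normal $\mathbf c_j$. Some $\Omega_\tau$ is representing if and only if*

$$\sum_j\operatorname{dist}(\mathbf c_j,\Gamma)^N=\infty$$

*for every $N\in\mathbb N$ and every finite nonempty set $\Gamma$ of unit vectors. If $\mathbf c_j\to\mathbf c$, this means that $\sum_j|\mathbf c_j-\mathbf c|^N=\infty$ for every $N$.*

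*Proof.* Suppose that the sum is finite for some $\Gamma$ and $N$. For $\mathbf a\in L_j$ with $|\mathbf a|\leqslant1$ and $\mathbf e\in\Gamma$, we have $|\mathbf e\cdot\mathbf a|\leqslant\min\{1,|\mathbf e-\mathbf c_j|\}$. So $p(\xi)=\prod_{\mathbf e\in\Gamma}(\mathbf e\cdot\xi)^N$ violates (c).

Conversely, let $p$ violate (c). The function $\Phi(\mathbf c)=\|p\circ(I-\mathbf c\mathbf c^T)\|_*^2$ is a polynomial in $\mathbf c$, and $\sum\Phi(\mathbf c_j)<\infty$. Its zero set $\Gamma$ on the unit sphere is nonempty, by compactness. It is finite, because $\mathbf e\cdot\xi$ divides $p$ for each $\mathbf e\in\Gamma$. The Łojasiewicz inequality for continuous semialgebraic functions on a compact semialgebraic set [2, Corollary 2.6.7] gives $C$ and $N$ such that $\operatorname{dist}(\mathbf c,\Gamma)^N\leqslant C\Phi(\mathbf c)$ on the sphere. The sum is finite for this $\Gamma$ and $N$.

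Finally, let $\mathbf c_j\to\mathbf c$. The sum can then be finite only if $\mathbf c\in\Gamma$, and in that case $\operatorname{dist}(\mathbf c_j,\Gamma)=|\mathbf c_j-\mathbf c|$ for large $j$. ∎

*Remark 5.1.* All three possibilities occur among the series $\sum g_j(x+t_jy)$ with $t_j\to0$ and $\mathcal M(\Omega)$ dense. For $t_j=\{j\sqrt2\}/\log(j+1)$, the given order is representing. For $t_j=1/\log(j+1)$, the given order is not, but another one is. For $t_j=j^{-\alpha}$ with $\alpha>0$, no order is.
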